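# Sharp Regularity Conditions on Thresholding Functions for the Asymptotic Normality of the Minimized SURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** In wavelet denoising, the threshold is often chosen by minimizing Stein's unbiased risk estimate (SURE), and the minimum serves as an estimate of the ideal risk. Kudryavtsev and Shestakov proved that this minimum is asymptotically normal if the signal has Lipschitz exponent $\gamma>1/2$ and three derivatives of the thresholding function grow polynomially in the threshold $T$. This paper determines how far these conditions can be weakened, for Gaussian noise of known variance $\sigma^2$ and one threshold common to all scales. If $\gamma>1/2$ and the slope remains polynomially bounded, the derivatives involving $T$ may grow as fast as $\exp(Le^{\kappa T^2/\sigma^2})$ for $\kappa<1/2$, but not for $\kappa>1/2$. They may also be replaced by a modulus of continuity of the slope, in which case the whole thresholding function can be chosen by SURE. For the modulus $\kappa/(2+\ln(1/r))$, normality holds for all such families and all signals of exponent $\gamma$ if and only if $\kappa\le1/2$ and $\gamma>1/2$. For a Hölder modulus of exponent $\delta$, the criterion is $\gamma+\delta>1/2$. The exact worst-case order of the remainder, including logarithms, is found for the first modulus, and for the second when $\delta<\min\{1/2,2/(2\gamma+3)\}$. The lower bounds come from one-parameter thresholding functions that do not depend on the sample size; one of the two constructions works along a subsequence of sample sizes.

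**Keywords:** wavelets; thresholding; unbiased risk estimate; modulus of continuity; lower bounds

**MSC:** 62G20

## 1. Introduction

Wavelet thresholding removes the small empirical coefficients of a noisy signal and shrinks the others [1]. For continuous thresholding functions, Stein's identity [2] gives an unbiased estimate of the risk, and Donoho and Johnstone [3] proposed choosing the threshold by minimizing it. Many such functions can be written as $y-h(y,T)$ above the threshold $T$, with $0\le h\le T$ [4]. For soft thresholding, limit theorems for the risk estimate were obtained in [5,6]. Kudryavtsev and Shestakov [7] treated general $h$. Assuming that $h'_y$, $h'_T$ and $h''_{yT}$ are bounded by a power of $T$, they bounded the selected threshold from below and proved that the minimized estimate is strongly consistent. They also proved that it is asymptotically normal when the Lipschitz exponent $\gamma$ of the signal exceeds $1/2$. Their conditions have since guided the design of new thresholding functions [8], so it is of interest to know to what extent they are needed.

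The downward bias caused by minimizing SURE was studied by Tibshirani and Rosset [9]. Bellec and Zhang [10] considered selection among finitely many Lipschitz estimators. Their work also uses the idea that a rapidly oscillating perturbation can change SURE while hardly changing the risk. Ghosh et al. [11] bounded the regret of SURE minimization over nonparametric classes of Bayes rules. To our knowledge, the regularity at which the limit theorem of [7] breaks down has not been determined.

The purpose of this paper is to find that boundary. For $\gamma>1/2$, the polynomial bounds on $h'_T$ and $h''_{yT}$ can be replaced by doubly exponential ones, with critical constant $1/2$ in the inner exponent. Alternatively, they can be replaced by a Dini–Lipschitz condition on $h'_y$ in the variable $y$. The critical constant is again $1/2$, and under this condition the restriction $\gamma>1/2$ is necessary. Under a Hölder condition of exponent $\delta$, the boundary moves to $\gamma+\delta=1/2$. Necessity is always meant in the worst case over the class of thresholding functions and signals.

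The counterexamples contain rules whose slope equals that of soft thresholding at the observed coefficients and is slightly larger between them. SURE sees the slope only at the observations, so it underestimates the risk of these rules. The matching upper bounds use the dyadic matching argument that goes back to Dudley [12]. The power $1-\delta$ that arises in the Hölder case is familiar from random matching with a concave cost [13].

## 2. Wavelet Coefficients of the Signal

Let a function $f$ be observed at $N=2^J$ equally spaced points in white Gaussian noise of known variance $\sigma^2$. We measure everything in units of $\sigma$. After an orthogonal wavelet transform, with scale $j$ and shift $k$ combined into the index $i=2^j+k$, the data are
$$Y_i=\mu_i+\epsilon_i,\qquad i=1,\dots,N-1,$$
where the $\epsilon_i$ are independent $N(0,1)$ variables. Put
$$s=\frac1{2\gamma+1},\qquad K=\left(\frac NJ\right)^{s},\qquad T_U=\sqrt{2\ln N}.$$
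If $f$ has compact support and is uniformly Lipschitz with exponent $\gamma>0$, and the wavelet is sufficiently regular, then [7,14]
$$|\mu_i|\le C_f\sqrt N\,i^{-\gamma-1/2}=C_f\sqrt J\,(K/i)^{\gamma+1/2}.\tag{1}$$
By a *signal of exponent* $\gamma$ we mean any sequence of arrays $(\mu_i)$ satisfying (1) with $C_f$ independent of $J$. We call it *saturated* if, for some $c_f>0$ and all large $J$,
$$\#\{i:|\mu_i|\ge4T_U\}\ge c_fK.\tag{2}$$

Equality in (1) gives a saturated signal for every $\gamma$. For $\gamma<1$, one can also be obtained by sampling a fixed function. Take a compactly supported $C^1$ wavelet $\psi$ with scaling function $\phi$, and let $f=\sum2^{-j(\gamma+1/2)}\psi_{j,k}$, summed over the wavelets supported in $[0,1]$. This function is uniformly Lipschitz with exponent $\gamma$ [14]. The differences $\mu_{2^j+k}-\sqrt N\langle f,\psi_{j,k}\rangle$, in the periodized basis, come from an orthogonal transform of the numbers $f(m/N)-\sqrt N\langle f,\phi_{J,m}\rangle=O(N^{-\gamma})$. Their sum of squares is $O(N^{1-2\gamma})$, which is $o(K)$ because $1-2\gamma<s$. Hence (2) holds.

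## 3. Families of Thresholding Functions

A *rule* $\rho$ is given by a threshold $T\ge0$ and a Lipschitz function $h:[T,\infty)\to[0,T]$ with $h(T)=T$, together with a version of $h'$:
$$\rho(y)=\operatorname{sgn}(y)\big(|y|-h(|y|)\big)\,\mathbb I(|y|>T).$$
Soft thresholding corresponds to $h\equiv T$. The risk and its unbiased estimate [2] are
$$R_J(\rho)=\sum_i\mathsf E(\rho(Y_i)-\mu_i)^2,\qquad \hat R_J(\rho)=\sum_iF_\rho(|Y_i|),$$
where
$$F_\rho(y)=\begin{cases}y^2-1,&0\le y\le T;\\ h^2(y)+1-2h'(y),&y>T.\end{cases}$$

A *family* is a set of rules containing at least one rule for every threshold. Let $R_J^*$ and $\hat R_J^*$ be the infima of $R_J$ and $\hat R_J$ over the members with $T\le T_U$. A function $h(y,T)$ defines a *one-parameter family*. In that case these infima are the quantities $R_J(T_{\min})$ and $\hat R_J(T_S)$ of [7].

We are interested in the relation
$$\frac{\hat R_J^*-R_J^*}{\sqrt{2N}}\Longrightarrow N(0,1),\tag{3}$$
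understood in terms of outer probability if $\hat R_J^*$ is not measurable. Write
$$\hat R_J^*-R_J^*=\xi_J+\Delta_J,\qquad \xi_J=\sum_i(\epsilon_i^2-1).$$
Then (3) holds if $\Delta_J/\sqrt N\to0$ in probability. It fails if $\Delta_J/\sqrt N\to-\infty$ in probability along a subsequence.

We consider two ways of changing the conditions of [7]. The first applies to one-parameter families and requires that the following derivatives exist and satisfy
$$|h'_y|\le L(1+T)^\theta,\qquad |h'_T|+|h''_{yT}|\le\exp\big(Le^{\kappa T^2}\big),\qquad y>T\ge0.\tag{4}$$
Here and below, $\kappa>0$ and $L,\theta\ge0$.

The second imposes no relation between different rules. Let $\omega$ be the *logarithmic modulus* or the *Hölder modulus*,
$$\omega(r)=\frac{\kappa}{2+\ln(1/r)}\qquad\text{or}\qquad\omega(r)=\kappa r^\delta,\qquad 0<r\le1,$$
where $0<\delta\le1$. Set $\omega(0)=0$ and $\omega(r)=\omega(1)$ for $r>1$. Both functions are concave. The class $\mathcal H(\omega)$ consists of the rules for which $h'=v_1+v_2$ on $(T,\infty)$, with
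$$\sup|v_1|+\operatorname{TV}(v_1)\le L(1+T)^\theta,\qquad\sup|v_2|\le\omega(1),\qquad|v_2(y)-v_2(y')|\le\omega(|y-y'|).$$
Here TV is the total variation, and $L,\theta$ are arbitrary but fixed. The term $v_1$ allows kinks. It is zero in all our counterexamples.

## 4. Deviations of the Risk Estimate from the Risk

**Remark 1.** The letters $C,c$ denote positive constants independent of $J$ that may change from place to place, and $J$ is always large enough. A statement holds *with high probability* (w.h.p.) if it holds outside an event of probability $O(J^{-2})$. Since $K$ is a power of $N$ up to logarithms, $J^C=o(K^c)$ for all $C,c$. The symmetrization, Efron–Stein and Bernstein inequalities used below can be found in [15].

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$n(t)=2N(1-\Phi(t)),\qquad x(t)=\ln N-t^2/2,\qquad R_0(t)=N\,\mathsf E(|\epsilon_1|-t)_+^2.$$
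The ratio $\varphi/(1-\Phi)$ is increasing and lies between $t$ and $t+1$ for $t\ge0$. Hence, for $t,u\ge0$,
$$n(t)\asymp\frac{e^{x(t)}}{1+t},\qquad n(t+u)\le n(t)e^{-tu},\qquad n(t-u)\le n(t)e^{(t+1)u}.\tag{5}$$
Moreover,
$$\frac{2n(t)}{t^2+C}\le R_0(t)\le n(t)\min\{C,2/t^2\}.\tag{6}$$
The bound $2/t^2$ follows from (5). Given $|\epsilon_1|>t$, the excess over $t$ has density proportional to $e^{-tu-u^2/2}$, so the inequalities $1-u^2/2\le e^{-u^2/2}\le1$ give $R_0/n\ge2/t^2-12/t^4$. Bounded values of $t$ are covered by continuity.

Let $\hat\nu=\sum_i\delta_{|Y_i|}$, $\nu=\mathsf E\hat\nu$, $\lambda=\hat\nu-\nu$ and $S(t)=\nu(t,\infty)$.

**Lemma 1.** *Let (1) hold. There is an integer $M\asymp K$ such that $\sum_{i>M}\mu_i^2\le CKJ$ and the following statements hold, where $\nu_0$ is the contribution of the indices $i>M$ to $\nu$.*

*(a) For $0\le y\le3T_U$, we have $\nu_0(y,\infty)\le(1+J^{-2})n(y)$, and so $S(y)\le(1+J^{-2})n(y)+M$. For $0\le t\le T_U$, we have $\int(y-t)_+^2\,d\nu_0\le(1+2J^{-2})R_0(t)$.*

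*(b) For every interval $I$, $\nu(I)\ge(1-1/J)N\,\mathsf P(|\epsilon_1|\in I)$.*

*(c) Every rule satisfies $R_J(\rho)\ge(1-3/J)R_0(T)-K$, and every family satisfies $R_J^*\le CKJ$.*

**Proof.** Put $\eta_0=(1-s)/2$. By (1), $|\mu_i|\le N^{-c}$ for $i>N^{1-\eta_0}$, and we can choose $M\asymp K$ so that $|\mu_i|\le\eta_0T_U/16$ for $i>M$. Summing the squares in (1) gives the bound for $\sum_{i>M}\mu_i^2$.

For $y\le3T_U$, (5) gives $N\,\mathsf P(|Y_i|>y)\le n(y-|\mu_i|)\le n(y)e^{4T_U|\mu_i|}$. Also,
$$\sum_{i>M}e^{4T_U|\mu_i|}\le N^{1-\eta_0}N^{\eta_0/2}+Ne^{4T_UN^{-c}}\le(1+J^{-2})N.$$
This proves the first part of (a). The integral in (a) equals $\int_t^\infty2(y-t)\nu_0(y,\infty)\,dy$. Since $\nu_0(y,\infty)\le n(y-T_U)$, the range $y>3T_U$ contributes at most $N^{-2}\le J^{-2}R_0(t)$. This proves the second part.

The density of $|Y_i|$ is at least $2\varphi(y)e^{-\mu_i^2/2}$. Summation over $i>N^{1-\eta_0}$ gives (b).

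Next, $|\rho(y)|\ge(|y|-T)_+$, and $|Y_i|$ is stochastically larger than $|\epsilon_1|$. Therefore
$$\mathsf E(\rho(Y_i)-\mu_i)^2\ge(1-1/J)R_0(T)/N-J\mu_i^2.$$
Summing over $i>N/J$, where $\sum\mu_i^2\le CN^{1-2\gamma}J^{2\gamma}=o(K/J)$, gives the first part of (c).

Finally, take a rule with threshold $T_U$. For $i\le M$, use $|\rho(Y_i)-\mu_i|\le|\epsilon_i|+T_U$. For $i>M$, use (a) and $|\rho(y)|\le(|y|-T_U)_++T_U\mathbb I(|y|>T_U)$. The risk is at most $C(KJ+R_0(T_U)+Jn(T_U))\le CKJ$. $\square$

For $T\le T_U$, write $F_\rho(y)=\min\{y^2,T_U^2\}-1+G_\rho(y)$, where
$$G_\rho(y)=\big(h^2(y)+2-\min\{y^2,T_U^2\}-2h'(y)\big)\,\mathbb I(y>T).$$
Then
$$\hat R_J(\rho)=R_J(\rho)+\xi_J+\zeta_J+\int G_\rho\,d\lambda,\tag{7}$$
where $\zeta_J=\int\min\{y^2,T_U^2\}\,d\lambda-\xi_J$ does not depend on $\rho$.

**Lemma 2.** *Let (1) hold. Then $|\zeta_J|\le J^2\sqrt K$ w.h.p. For any nonrandom rule with $T\le T_U$ and $|h'|\le J^C$, w.h.p.*
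$$|\hat R_J(\rho)-R_J(\rho)-\xi_J|\le J^C\sqrt{n(T)+K}.$$

**Proof.** We have
$$\big|\min\{Y_i^2,T_U^2\}-\epsilon_i^2\big|\le2T_U\min\{|\mu_i|,T_U\}+(\epsilon_i^2-T_U^2)_+.$$
Hence $\zeta_J$ is centered with variance at most $CJ^2K$. The integral in (7) is centered with variance at most $J^CS(T)$. Both claims follow from Chebyshev's inequality. $\square$

A bound that is uniform in $\rho$ needs the matching argument with its exact leading constant. Let $\mathcal D_l$ be the collection of intervals $(k2^{-l},(k+1)2^{-l}]$, and write $\omega_l=\omega(2^{-l})$.

**Lemma 3.** *Let $\pi$ be a finite signed measure on $(T,\infty)$ and $m_l=\sum_{I\in\mathcal D_l}|\pi(I)|$. If a bounded function $v$ on $(T,\infty)$ has a nondecreasing modulus of continuity $\omega$ with $\omega(0+)=0$, then*
$$\Big|\int v\,d\pi\Big|\le m_0\sup|v|+\frac12\sum_{l\ge1}(\omega_{l-1}-\omega_l)m_l.$$

**Proof.** Fix $q$ and replace $\pi$ on each $I\in\mathcal D_q$ by a point mass $\pi(I)$ in $I\cap(T,\infty)$. The resulting change in the integral tends to zero as $q\to\infty$.

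For $l=q,\dots,1$, cancel equal amounts of positive and negative mass inside each interval of $\mathcal D_{l-1}$ until only one sign remains there. Step $l$ removes mass $(m_l-m_{l-1})/2$ of each sign, and so changes the integral by at most $\omega_{l-1}(m_l-m_{l-1})/2$. The final measure has total variation $m_0$. It remains to note that
$$\sum_{l=1}^q\omega_{l-1}(m_l-m_{l-1})\le\sum_{l=1}^q(\omega_{l-1}-\omega_l)m_l+\omega_qm_q$$
and to let $q\to\infty$. $\square$

Put $\delta_0=\min\{1/2,\,2/(2\gamma+3)\}$.

**Lemma 4.** *Let (1) hold. The following bounds hold w.h.p. simultaneously for all $\rho\in\mathcal H(\omega)$ with $T\le T_U$, where $n=n(T)$ and $x=x(T)$. For the logarithmic modulus,*
$$\Big|\int G_\rho\,d\lambda\Big|\le n\Big(\frac{2\kappa}{x+2}+\frac{C}{(x+2)^2}\Big)+CK.\tag{8}$$
*For the Hölder modulus with $\delta<\delta_0$,*
$$\Big|\int G_\rho\,d\lambda\Big|\le Cne^{-\delta x}+CK^{1-\delta}J^{\delta/2}.\tag{9}$$

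**Proof.** Fix $t\in[0,T_U]$, write $n=n(t)$ and $x=x(t)$ for now, and set
$$D(t)=\sup_{y\ge t}|\lambda(y,\infty)|,\qquad Q_l(t)=\sum_{I\in\mathcal D_l,\ I\subset(t,\infty)}|\lambda(I)|.$$

Let $t\le T\le T_U$. On $(T,\infty)$, the function $G_\rho$ is the sum of $-2v_1$, $-2v_2$ and a function whose supremum norm and Lipschitz constant are at most $J^C$. Writing $v_1$ as a signed mixture of indicators of rays bounds its integral by $J^CD(t)$. To the other two terms we apply Lemma 3, with $\pi$ the restriction of $\lambda$ to $(T,\infty)$, for which $m_l\le Q_l(t)+2D(t)$. This gives
$$\Big|\int G_\rho\,d\lambda\Big|\le V(t):=\sum_{l\ge1}(\omega_{l-1}-\omega_l)Q_l(t)+J^C\Big(D(t)+\sum_{l\ge0}2^{-l}Q_l(t)\Big).\tag{10}$$

We first estimate $\mathsf EV(t)$. Symmetrization, followed by Doob's inequality conditionally on the data, gives $\mathsf ED(t)\le C\sqrt{S(t)}$.

To estimate $Q_l$, split the indices into the group $\{i>M\}$ and the groups $\{2^j\le i<2^{j+1},\ i\le M\}$. If $\nu'$ and $\lambda'$ are the contributions of one group, then $\mathsf E|\lambda'(I)|\le\min\{2\nu'(I),\sqrt{\nu'(I)}\}$. For any $b>0$, apply the Cauchy–Schwarz inequality with weights $1+(y_I-t)^2/b^2$, where $y_I$ is the left endpoint of $I$:
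$$\sum_{I\in\mathcal D_l,\ I\subset(t,\infty)}\sqrt{\nu'(I)}\le(1+2^{l+1}b)^{1/2}\Big(\int_{(t,\infty)}\Big(1+\frac{(y-t)^2}{b^2}\Big)d\nu'\Big)^{1/2}.$$
For the first group, take $b=1/(1+t)$. The integral is at most $Cn$ by Lemma 1(a) and (6). For the group of scale $j$, take $b=b_j=\sqrt N2^{-j(\gamma+1/2)}\ge1$. The integral is then at most $C2^j$. Since $n/(1+t)\asymp n^2e^{-x}$,
$$\mathsf EQ_l(t)\le\min\Big\{2(1+J^{-2})n,\ C\sqrt n+Cn\sqrt{2^le^{-x}}\Big\}+C\sum_{2^j\le M}2^j\min\Big\{1,\sqrt{2^{l-j}b_j}\Big\}.\tag{11}$$

Let $0<\delta'<\delta_0$. Since $\delta'<1/2$, we have $\sum_l2^{-\delta'l}\min\{1,\sqrt{2^lu}\}\le Cu^{\delta'}$ for all $u>0$. Since $\delta'(\gamma+3/2)<1$, the sum $\sum_{2^j\le M}2^j(2^{-j}b_j)^{\delta'}$ has the order of its last term. Therefore
$$\sum_{l\ge0}2^{-\delta'l}\,\mathsf EQ_l(t)\le C\big(\sqrt n+ne^{-\delta'x}+K^{1-\delta'}J^{\delta'/2}\big).\tag{12}$$
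In particular, the second term of (10) has expectation at most $J^C(n+K)^{1-\delta'}$. Any quantity of this size is absorbed by the right-hand side of (8). It is also absorbed by that of (9) if we choose $\delta'>\delta$.

For the Hölder modulus, the expectation of the first term of (10) is bounded by (12) with $\delta'=\delta$.

For the logarithmic modulus, split the first term at $l_0=\lceil x/\ln2\rceil$. The first minimum in (11) contributes at most $2(1+J^{-2})n\kappa/(x+2)$ over $l>l_0$. Over $l\le l_0$ it contributes at most $C\sqrt n+Cn/(x+2)^2$, because $\omega_{l-1}-\omega_l\le C/(l+2)^2$. The sum over $j$ in (11) contributes at most $CK$. Thus $\mathsf EV(t)$ satisfies the required bound in both cases.

Replacing $Y_i$ by an independent copy changes $V(t)$ by at most $J^C$. It changes nothing unless one of the two values exceeds $t$ in modulus. By the Efron–Stein inequality, the variance of $V(t)$ is at most $J^CS(t)$. Chebyshev's inequality now shows that w.h.p.
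$$V(t)\le\mathsf EV(t)+J^C\sqrt{n(t)+K}$$
at all $O(J^4)$ points of $J^{-3}\mathbb Z\cap[0,T_U]$. Between adjacent points, $n$, $e^x$ and $x+2$ change by factors $1+O(J^{-2})$. Applying (10) with the largest grid point $t\le T$ completes the proof. $\square$

## 5. Asymptotic Properties of the Minimized Risk Estimate

Put $\beta=2\kappa/(2\kappa+1)$ and
$$B_J=\begin{cases}N^\beta J^{-5/2}+KJ&\text{for the logarithmic modulus;}\\ K^{1-\delta}J^{2-5\delta/2}&\text{for the Hölder modulus.}\end{cases}$$

**Theorem 1.** *Let $\omega$ be the logarithmic modulus, or the Hölder modulus with $\delta<\delta_0$. For every signal of exponent $\gamma>0$ and every family contained in $\mathcal H(\omega)$, including $\mathcal H(\omega)$ itself, w.h.p.*
$$|\Delta_J|\le CB_J.$$

**Proof.** Take a nonrandom member with $T\le T_U$ and risk at most $R_J^*+1$. By Lemma 1(c) and (6), it has $n(T)\le CKJ^2$. Lemma 2 then gives, w.h.p.,
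$$\Delta_J\le J^C\sqrt K.\tag{13}$$
In the other direction, (7) gives, w.h.p.,
$$\Delta_J\ge-J^2\sqrt K+\inf_\rho\Big(R_J(\rho)-R_J^*-\Big|\int G_\rho\,d\lambda\Big|\Big),\tag{14}$$
where the infimum is over the members with $T\le T_U$. Since $J^C\sqrt K=o(B_J)$, only this infimum remains to be bounded.

Consider the Hölder modulus. If $n(T)\ge C'KJ^2$ with $C'$ large, then $R_J(\rho)-R_J^*\ge cn(T)/J$, which exceeds the right-hand side of (9). Otherwise $T\asymp\sqrt J$ and $ne^{-\delta x}\asymp n^{1-\delta}J^{-\delta/2}$. The right-hand side of (9) is then at most $CB_J$, while $R_J(\rho)-R_J^*\ge0$.

For the logarithmic modulus, put $z=z(T)=\beta\ln N-x(T)$, so that
$$\kappa T^2-x(T)=(2\kappa+1)z(T).\tag{15}$$
If $x\le\frac\beta2\ln N$, the right-hand side of (8) is at most $C(N^{\beta/2}+K)$. Otherwise $x\asymp J$. Then Lemma 1(c), (6) and (8), together with $T^2\le2J$, give
$$R_J(\rho)-\Big|\int G_\rho\,d\lambda\Big|\ge n\Big(\frac2{T^2+C}-\frac{2\kappa}{x-C}\Big)-CK=-\frac{2n\big((2\kappa+1)z+C'\big)}{(T^2+C)(x-C)}-CK.$$
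When the last numerator is positive, $T^2\asymp J$ and $n\asymp N^\beta e^{-z}J^{-1/2}$. Hence, in all cases,
$$R_J(\rho)-\Big|\int G_\rho\,d\lambda\Big|\ge-CN^\beta J^{-5/2}(z+C)_+e^{-z}-CN^{\beta/2}-CK.\tag{16}$$
The function $(z+C)_+e^{-z}$ is bounded and $R_J^*\le CKJ$, so (14) gives $\Delta_J\ge-CB_J$. $\square$

**Theorem 2.** *Let a one-parameter family satisfy (4). For every signal of exponent $\gamma>0$ and every $\alpha>\max\{\beta,s\}$, w.h.p. $|\Delta_J|\le N^\alpha$. In particular, (3) holds if $\kappa<1/2$ and $\gamma>1/2$.*

**Proof.** Inequalities (13) and (14) use only the bound on the slope, so they remain valid. Choose $\max\{\beta,s\}<\alpha'<\min\{\alpha,1\}$, and define $t$ by $x(t)=\alpha'\ln N$. Write $G_T$ for the function $G_\rho$ of the rule with threshold $T$. By Markov's inequality, w.h.p., for all $T\in[t,T_U]$,
$$\Big|\int G_T\,d\lambda\Big|\le J^C(\hat\nu+\nu)(t,\infty)\le J^CN^{\alpha'}.$$

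Now let $H=e^{\kappa t^2}=N^{2\kappa(1-\alpha')}$, and note that $2\kappa(1-\alpha')<\alpha'$. Cover $[0,t]$ by at most $e^{CH}$ intervals $[T',T'']\subset[0,t]$ of length at most $N^{-2}e^{-LH}$. For $T$ in such an interval, (4) gives
$$|G_T-G_{T'}|\le J^CN^{-2}+J^C\,\mathbb I_{(T',T'']},$$
and we have $\nu(T',T'']\le1$.

Both $\int G_{T'}d\lambda$ and $\lambda(T',T'']$ are sums of independent centered variables bounded by $J^C$, with total variance at most $J^Cn(T')$. Also, $n(T')\ge cN^{\alpha'}J^{-1/2}$. By Bernstein's inequality, for any fixed $C'$, each of them exceeds $n(T')J^{-C'}$ in modulus with probability at most $2\exp(-N^{\alpha'}J^{-C})$. A union bound shows that w.h.p. $|\int G_Td\lambda|\le n(T)/J^2$ for all $T\le t$.

For these thresholds, $R_J(\rho)-R_J^*\ge cn(T)/J$ by Lemma 1(c). Thus (14) gives $\Delta_J\ge-J^CN^{\alpha'}$, which together with (13) proves the theorem. $\square$

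## 6. Examples

Both examples come from one construction. Fix $\omega$ and an arbitrarily small $\ell\in(0,\omega(1)]$. Let $\mathcal J$ be an infinite set of sufficiently large integers. For each $J\in\mathcal J$, choose $\tau=\tau_J\le T_U$ so that $\tau^2\asymp J$, $n(\tau)\to\infty$, and the intervals $\Lambda_J=[\tau-N^{-3},\tau]$ are disjoint. In this section,
$$n=n(\tau),\qquad r=\frac{\eta}{n\sqrt J},$$
where $\eta\in(0,1]$ is a constant.

Divide $[\tau,\tau+1]$ into $N^3$ equal closed cells. Let $\mathcal A_J$ consist of all unions of at most $2n$ cells, including $\varnothing$. For $A\in\mathcal A_J$, put
$$w_A(y)=\omega\Big(\min\big\{r,\ \operatorname{dist}\big(y,\,A\cup(\tau,\tau+1)^c\big)\big\}\Big),\qquad g_A(y)=\int_0^y\big(w_A(u)+w^\circ(u)\big)\,du.$$
In the first example, $w^\circ=0$. In the second,
$$w^\circ(y)=\ell\min\big\{1,\ \operatorname{dist}\big(y,(2T_U,3T_U)^c\big)\big\},\tag{17}$$
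with $\ell$ so small that $\ell T_U\le\tau/2$.

By concavity of $\omega$, both $w_A$ and $w^\circ$ have modulus $\omega$. Their supports are disjoint, so their sum equals their maximum and also has modulus $\omega$. Hence, for $T\in\Lambda_J$ and $p\in[0,1]$, the function $h=T-pg_A$ defines a rule in $\mathcal H(\omega)$ with $v_1=0$. We denote it by $\rho[T,p,A]$.

Divide $\Lambda_J$ into equal subintervals indexed by $A\in\mathcal A_J$. Inside each, take a smooth bump function $\chi_{J,A}\ge0$ with maximum $1$ and $|\chi'_{J,A}|\le CN^3|\mathcal A_J|$. Writing $g_{J,A}$ for $g_A$, define
$$h(y,T)=T-\sum_{J\in\mathcal J}\sum_{A\in\mathcal A_J}\chi_{J,A}(T)\,g_{J,A}(y),\qquad y\ge T.\tag{18}$$
For each $T$, at most one summand is nonzero. The function (18) does not depend on the sample size. It has continuous derivatives $h'_y$, $h'_T$ and $h''_{yT}$, and $-\ell\le h'_y\le0$. For every $J\in\mathcal J$, $p$ and $A$, it produces the rule $\rho[T,p,A]$ at some $T\in\Lambda_J$.

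**Lemma 5.** *Let (1) hold, let $J\in\mathcal J$ and $n\ge KJ$, and put $d=N^{-3}+\max_A\sup|g_A-g_\varnothing|$.*

*(a) We have $d\le Cnr\,\omega(r)$. For the logarithmic modulus, $d\le Cnr/\ln^2r$.*

*(b) For all $T\in\Lambda_J$, $p$ and $A$, we have $|R_J(\rho[T,p,A])-R_J(\rho[\tau,p,\varnothing])|\le Cn\sqrt J\,d$.*

*(c) For any nonrandom $p=p_J\in[0,1]$, the family (18) satisfies w.h.p.*
$$\hat R_J^*-\xi_J\le R_J(\rho[\tau,p,\varnothing])-2pn\,\omega(r)(1-3/J)+Cn\sqrt J\,d+J^{C'}\sqrt n.$$

*The constants $C$ depend only on $\omega$.*

**Proof.** We have $0\le w_\emptyset(y)-w_A(y)\le\big(\omega(r)-\omega(\operatorname{dist}(y,A))\big)_+$. Therefore
$$\sup|g_A-g_\varnothing|\le2n\Big(N^{-3}\omega(r)+2\int_0^r\big(\omega(r)-\omega(u)\big)\,du\Big).$$
The integral is at most $r\omega(r)$. For the logarithmic modulus it is at most $\kappa r/\ln^2r$, since $\omega(r)-\omega(u)\le\kappa\ln(r/u)/\ln^2r$. The terms containing $N^{-3}$ are negligible because $r\ge N^{-2}$. This proves (a).

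The two rules in (b) differ by at most $d$ and vanish on $[-T,T]$. Each has error at most $|\epsilon_i|+T_U$ at index $i$. Their risks therefore differ by at most
$$2d\sum_i\mathsf E(|\epsilon_i|+T_U)\,\mathbb I(|Y_i|>T)\le2d\big(3T_US(T)+1\big),$$
where we separated the event $|\epsilon_i|>2T_U$. Lemma 1(a) gives $S(T)\le3n/2$, which proves (b).

By (5) and Lemma 1(b), $\nu[\tau+r,\tau+1-r]\ge(1-2/J)n$. Also, $\nu(\Lambda_J)\le N^{-2}$. The Markov and Chebyshev inequalities show that w.h.p.
$$\hat\nu(\Lambda_J)=0,\qquad\hat\nu(\tau,\infty)\le2n,\qquad\hat\nu[\tau+r,\tau+1-r]\ge(1-3/J)n.$$
On this event, choose $A\in\mathcal A_J$ containing all points $|Y_i|$ that lie in $(\tau,\tau+1)$. Then $w_A(|Y_i|)=0$ for every $i$.

Compare the risk estimate of the member $\rho[T,p,A]$ of (18) with that of $\rho[\tau,p,\varnothing]$. Only the terms with $|Y_i|>\tau$ differ, and they have the form $h^2+1+2p(w+w^\circ)$ with $w=w_A$ or $w=w_\varnothing$. The values of $h^2$ differ by at most $2\tau d$. Moreover, $w_\varnothing\ge0$ everywhere, and $w_\varnothing=\omega(r)$ on $[\tau+r,\tau+1-r]$. Thus
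$$\hat R_J^*\le\hat R_J(\rho[\tau,p,\varnothing])+4n\tau d-2pn\,\omega(r)(1-3/J).$$
The rule $\rho[\tau,p,\varnothing]$ is nonrandom, so Lemma 2 gives (c). $\square$

The first example accounts for the term $N^\beta J^{-5/2}$. This term dominates $B_J$ exactly when $\beta>s$, that is, when $4\gamma\kappa>1$.

**Theorem 3.** *Let $\omega$ be the logarithmic modulus with constant $\kappa>0$. There is a family of the form (18), depending only on $\kappa$ and $\ell$, with the following properties. It satisfies (4) with any exponent $\kappa'>\kappa$ and a suitable $L$. For every signal of exponent $\gamma>1/(4\kappa)$, including the zero signal, w.h.p.*
$$\Delta_J\le-cN^\beta J^{-5/2}.$$
*Moreover, w.h.p. the selected threshold $T_S$ and the selected rule $\hat\rho$ satisfy*
$$\Big|T_S^2-\frac{2\ln N}{2\kappa+1}\Big|\le C,\qquad\sum_i(\hat\rho(Y_i)-\mu_i)^2\ge cN^\beta J^{-3/2}.$$

**Proof.** Let $\mathcal J$ contain all large integers, and take $w^\circ=0$ and $\eta=1$. Define $\tau$ by $z(\tau)=z_0$, where $z_0>0$ is chosen below. Then $\tau^2=2(1-\beta)\ln N+2z_0$, so the intervals $\Lambda_J$ are disjoint. Also, $n\asymp N^\beta J^{-1/2}$ exceeds $K$ by a power of $N$.

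Since $\ln|\mathcal A_J|\le CnJ$, we have $|h'_T|+|h''_{yT}|\le e^{CnJ}$ on $\Lambda_J$. By (5) and (15), $nJ\le C\tau e^{\kappa\tau^2}$. Outside these intervals $h=T$. This proves (4) for every $\kappa'>\kappa$.

The rule $\rho[\tau,1,\varnothing]$ is bounded in modulus by $(1+\omega(r))(|y|-\tau)_+$. For $i>M$, use $(\rho-\mu_i)^2\le(1+1/J)\rho^2+(1+J)\mu_i^2$. For $i\le M$, use the error bound $|\epsilon_i|+T_U$. Lemma 1(a) and (6) give
$$R_J(\rho[\tau,1,\varnothing])\le(1+C/J)\frac{2n}{\tau^2}+O(KJ^2).$$
Since $1/r\le Ce^{x(\tau)}$, we have $\omega(r)\ge\kappa/(x(\tau)+C)$. Lemma 5(a) gives $n\sqrt J\,d\le Cn/J^2$. Hence Lemma 5(c) with $p=1$ and (15) yield, w.h.p.,
$$\hat R_J^*-\xi_J\le n\Big(\frac2{\tau^2}-\frac{2\kappa}{x(\tau)}+\frac C{J^2}\Big)=n\Big(-\frac{2(2\kappa+1)z_0}{\tau^2x(\tau)}+\frac C{J^2}\Big).$$
For large $J$, this constant $C$ depends only on $\kappa$, because the terms depending on the signal are $o(n/J^2)$. Since $\tau^2x(\tau)\le2J^2$, we can fix $z_0=z_0(\kappa)$ so that
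$$\hat R_J^*-\xi_J\le-n/J^2\le-cN^\beta J^{-5/2}.\tag{19}$$
As $R_J^*\ge0$, the bound for $\Delta_J$ follows.

As a function of $T$, the risk estimate is right-continuous with finitely many jumps, all downward. It therefore attains its minimum. Comparing (19) with (7) and (16), we obtain $(z+C)_+e^{-z}\ge c$ at $z=z(T_S)$. Hence $|z(T_S)|\le C_0$ for some constant $C_0$, which is the stated bound for $T_S$.

Finally, define $t$ by $z(t)=C_0$. By Lemma 1(b) and Chebyshev's inequality, w.h.p. at least $cN^\beta J^{-1/2}$ indices $i>M$ satisfy $|Y_i|>t+J^{-1/2}$. At each of them, $|\hat\rho(Y_i)|\ge J^{-1/2}$. The loss is therefore at least
$$\frac12\sum_{i>M}\hat\rho^2(Y_i)-\sum_{i>M}\mu_i^2\ge cN^\beta J^{-3/2}.\qquad\square$$

Since $R_J^*\le CKJ$, the loss of the selected rule in Theorem 3 exceeds the ideal risk by a power of $N$.

The second example accounts for the remaining terms of $B_J$. Here $w^\circ$ reduces the bias of the large coefficients. This draws the ideal threshold down to a level exceeded by about $KJ^2$ noise coefficients, the largest order that Lemma 1(c) allows.

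**Theorem 4.** *Let $\omega$ be the logarithmic modulus, or the Hölder modulus with $\delta<1/2$. For every saturated signal of exponent $\gamma>0$, there is a family of the form (18) such that, w.h.p. along $J\in\mathcal J$,*
$$\Delta_J\le-cKJ\qquad\text{or}\qquad\Delta_J\le-cK^{1-\delta}J^{2-5\delta/2},$$
*respectively.*

**Proof.** Use (17), and define $\tau$ by $n(\tau)=aKJ^2$, where $a\in(0,1]$. Then $\tau^2\sim(1-s)T_U^2$. Let $\mathcal J$ consist of the large powers of an integer greater than $2/(1-s)$. For $J\in\mathcal J$, the interval $\Lambda_J$ is then the only one of the intervals $\Lambda_{J'}$ that meets $[\tau-1,T_U]$. Until $a$ and $\eta$ are fixed, the constants below do not depend on them. For both moduli, $\omega(r)\le C/J$.

We first locate the ideal rule. If $T\le\tau-J^{-1/4}$, then $n(T)\ge ne^{cJ^{1/4}}$ by (5), so $T$ is not optimal by Lemma 1(c) and (6).

Let $R^{\rm soft}(T)$ be the risk of soft thresholding. The derivative of its one-dimensional risk with respect to $\mu$ is $2\mu\,\mathsf P(|\mu+\epsilon_1|\le T)$ [1,4]. Thus
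$$R^{\rm soft}(T)=(1-1/N)R_0(T)+\Psi(T),\qquad\Psi(T)=\sum_i\int_0^{|\mu_i|}2u\,\mathsf P(|u+\epsilon_1|\le T)\,du.$$
For $T\le T_U$,
$$0\le\Psi'(T)=\sum_i\int_0^{|\mu_i|}2u\big(\varphi(T-u)+\varphi(T+u)\big)\,du\le\sum_i\min\{\mu_i^2,2T+2\}\le CKJ.$$
Since $R_0(\tau)\le CaKJ$, it follows that
$$R^{\rm soft}(T)\ge\Psi(\tau)-CKJ^{3/4}\ge R^{\rm soft}(\tau)-C_1aKJ,\qquad\tau-J^{-1/4}\le T\le T_U.\tag{20}$$

By unbiasedness of the risk estimate,
$$R_J(\rho[\tau,p,\varnothing])-R^{\rm soft}(\tau)=-p\int g_\varnothing(2\tau-pg_\varnothing)\,d\nu+2p\int(w_\varnothing+w^\circ)\,d\nu.$$
The second integral is nonnegative and at most $\omega(r)S(\tau)+\ell S(2T_U)\le CaKJ$. In the first, $\tau\le2\tau-pg_\varnothing\le2\tau$. By (5) and Lemma 1(a),
$$\int g_\varnothing\,d\nu\le\omega(r)\int_0^1S(\tau+u)\,du+\ell T_US(2T_U)\le CK\sqrt J.$$
On the other hand, $g_\varnothing(y)\ge\ell(T_U-1)$ for $y\ge3T_U$, and $S(3T_U)\ge c_fK/2$ by (2). The first integral is therefore of order $KJ$.

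Lemma 5(a) gives $n\sqrt J\,d\le C\eta n\omega(r)\le CaKJ$. Using Lemma 5(b) and enlarging $C_1$ if necessary, we obtain, for some $0<c_1\le C_1$,
$$-C_1(p+a)KJ\le R_J(\rho[T,p,A])-R^{\rm soft}(\tau)\le-(c_1p-C_1a)KJ.\tag{21}$$

Fix $a=c_1/(4C_1)$. Taking $p=1$ in (21) gives $R_J^*\le R^{\rm soft}(\tau)-\frac34c_1KJ$. The risk is continuous in $T$, so an ideal rule exists. By (20), it is not a soft thresholding rule. It is therefore $\rho[T,p,A]$ for some nonrandom $T$, $p$ and $A$, and (21) forces $p\ge p_0:=c_1/(2C_1)$.

Apply parts (b) and (c) of Lemma 5 with this $p$. W.h.p.,
$$\Delta_J\le-2p_0n\,\omega(r)(1-3/J)+C\eta n\,\omega(r)+J^{C'}\sqrt n.$$
Fix $\eta$ so that $C\eta\le p_0/2$. The quantity $n\omega(r)$ is of order $KJ$ for the logarithmic modulus and of order $K^{1-\delta}J^{2-5\delta/2}$ for the Hölder modulus. In both cases it dominates $J^{C'}\sqrt n$. Hence $\Delta_J\le-p_0n\omega(r)$, as required. $\square$

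Theorems 3 and 4 show that $B_J$ cannot be replaced by any $o(B_J)$ in Theorem 1, for any admissible values of the parameters. They also give the following criteria.

**Corollary 1.** *Let $\gamma>0$.*

*(a) For the logarithmic modulus, (3) holds for all families in $\mathcal H(\omega)$ and all signals of exponent $\gamma$ if and only if $\kappa\le1/2$ and $\gamma>1/2$.*

*(b) For the Hölder modulus with $0<\delta\le1$, the same statement holds if and only if $\gamma+\delta>1/2$.*

*(c) Let $\gamma>1/2$. If $\kappa<1/2$, condition (4) implies (3) for every signal of exponent $\gamma$. If $\kappa>1/2$, there is a one-parameter family satisfying (4), with a suitable $L$, for which (3) fails for every such signal.*

*Every failure occurs for a one-parameter family and the samples of a fixed function $f$.*

**Proof.** In (a), the stated conditions give $B_J=o(\sqrt N)$, so Theorem 1 proves sufficiency. If $\kappa>1/2$, then $\beta>1/2$, and we apply Theorem 3 to $f=0$. If $\gamma\le1/2$, then $KJ\ge\sqrt{NJ}$, and we apply Theorem 4 to the function of Section 2.

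In (b), suppose that $\gamma+\delta>1/2$. Choose $0<\delta'<\min\{\delta,\delta_0\}$ with $\gamma+\delta'>1/2$. Replacing $\delta$ by $\delta'$ enlarges the class, and $(1-\delta')s<1/2$, so Theorem 1 gives (3). If $\gamma+\delta\le1/2$, then $\delta<1/2$ and
$$K^{1-\delta}J^{2-5\delta/2}\ge\sqrt N\,J^{3/2-5\delta/2}\ge\sqrt N\,J^{1/4}.$$
Theorem 4, applied to the same function, shows that (3) fails.

Part (c) follows from Theorem 2 and from Theorem 3 with a constant in $(1/2,\kappa)$. $\square$

**Remark 2.** The five thresholding functions listed in [7] have slopes that are monotone, or piecewise constant with at most two jumps, above the threshold. They belong to $\mathcal H(\omega)$ with $v_2=0$ and suitable $L,\theta$. This is uniform over compact ranges of their admissible shape parameters, where the parameter of the soft-hard function is the ratio of its two thresholds. By Corollary 1(b), relation (3) therefore remains true when SURE selects the type of function, its shape parameter within such a range, and the threshold together.

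## 7. Conclusions

For Gaussian noise of known variance and a common threshold, the asymptotic normality of the minimized SURE needs much less regularity in the threshold than was assumed in [7]. If the slope has a logarithmic modulus of continuity with constant at most $1/2$ and $\gamma>1/2$, it needs none, and neither of these two bounds can be improved. With a Hölder modulus, the exponents of the signal and of the slope must add up to more than $1/2$. Beyond these boundaries, normality can fail even for a one-parameter family whose slope above the threshold is uniformly close to that of soft thresholding.

For $\gamma>1/2$, the critical constant in the doubly exponential condition (4) is also $1/2$. The endpoint $\kappa=1/2$ of that condition and its sharp form for $\gamma\le1/2$ are not settled here. It would also be of interest to find the corresponding boundaries for scale-dependent thresholds and for an estimated noise variance.

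## References

1. Donoho, D.L.; Johnstone, I.M. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **1994**, *81*, 425–455.
2. Stein, C. Estimation of the mean of a multivariate normal distribution. *Ann. Stat.* **1981**, *9*, 1135–1151.
3. Donoho, D.L.; Johnstone, I.M. Adapting to unknown smoothness via wavelet shrinkage. *J. Am. Stat. Assoc.* **1995**, *90*, 1200–1224.
4. Johnstone, I.M. *Gaussian Estimation: Sequence and Wavelet Models*; book draft, Stanford University, 2019.
5. Shestakov, O.V. Asymptotic normality of adaptive wavelet thresholding risk estimation. *Dokl. Math.* **2012**, *86*, 556–558.
6. Genovese, C.R.; Wasserman, L. Confidence sets for nonparametric wavelet regression. *Ann. Stat.* **2005**, *33*, 698–729.
7. Kudryavtsev, A.; Shestakov, O. Properties of the SURE estimates when using continuous thresholding functions for wavelet shrinkage. *Mathematics* **2024**, *12*, 3646.
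8. Kulkarni, R.; Pinheiro, A.; Vidakovic, B.; Atto, A.M. Smooth SCAD: A raised cosine SCAD type thresholding rule for wavelet denoising. *arXiv* **2026**, arXiv:2601.11461.
9. Tibshirani, R.J.; Rosset, S. Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Am. Stat. Assoc.* **2019**, *114*, 697–712.
10. Bellec, P.C.; Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Stat.* **2021**, *49*, 1864–1903.
11. Ghosh, S.; Ignatiadis, N.; Koehler, F.; Lee, A. Stein's unbiased risk estimate and Hyvärinen's score matching. *arXiv* **2025**, arXiv:2502.20123.
12. Dudley, R.M. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Stat.* **1969**, *40*, 40–50.
13. Goldman, M.; Trevisan, D. On the concave one-dimensional random assignment problem and Young integration theory. *arXiv* **2023**, arXiv:2305.09234.
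14. Mallat, S. *A Wavelet Tour of Signal Processing*; Academic Press: New York, NY, USA, 1999.
15. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*; Oxford University Press: Oxford, UK, 2013.
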